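# The Price of Crossing Between Modes: Sharp Distortion Rates for Flat and Curved Pullback Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven Riemannian metric should send its geodesics through likely regions while distorting the data space little. Geodesic log-concavity cannot hold globally for a density with several modes. We therefore ask that the lowest log-likelihood on every geodesic be within $\varepsilon$ of the best value attainable by any path between the same endpoints.

We consider a fixed density on $\mathbb R^d$, $d\ge2$, whose negative logarithm is a proper Morse function with finitely many critical points and with index-one saddles at distinct heights. On a compact superlevel set of the density containing all critical points, continuous interpolation meets the requirement for every $\varepsilon$ if and only if no critical point has index two or more. For such densities with at least two modes, we determine the least bi-Lipschitz distortion as $\varepsilon\to0$. It is $\Theta(\varepsilon^{-1/2})$ for flat pullback metrics, $\Theta(\log^{1/3}(1/\varepsilon))$ for complete metrics of nonpositive curvature, and $\Theta(1)$ for arbitrary complete metrics. Constant negative curvature still requires polynomial distortion. The constants depend on the density and the region.

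## 1 Introduction

Pullback geometry maps data to a latent space by a diffeomorphism and interpolates along latent geodesics [1, 2]. Two properties make this useful: geodesics should remain where the data are likely, and the geometry should be a controlled deformation of the original one. A Gaussian base gives a flat geometry. Brinkmann et al. [1] argue that multimodal data then force large deformation, and propose a mixture base with a spatially varying metric.

Their guarantee is concavity of the log-density along geodesics. If this holds along all geodesics of a complete metric, there is only one mode, since a concave function cannot have two strict local maxima. Indeed, the Gaussian stars of their main theorem are unimodal. Three questions therefore remain for data with several modes. Which densities admit stable interpolation through likely regions? How much distortion does a flat base require? How much of it can curvature remove?

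We answer these questions for generic Morse densities, replacing log-concavity by a comparison with the best possible path.

- **Existence.** Continuous interpolation can lose arbitrarily little log-likelihood exactly when the density has only modes and index-one saddles (Theorem 1).
- **Sharp rates.** For such densities with at least two modes, a loss of $\varepsilon$ costs distortion of order $\varepsilon^{-1/2}$ in flat geometry, $\log^{1/3}(1/\varepsilon)$ in nonpositive curvature, and $1$ without a curvature restriction (Theorem 3).
- **Varying curvature.** The exponential improvement is unavailable to hyperbolic bases (Proposition 4). We attain it with an explicit latent metric whose curvature concentrates near the saddles.

Section 2 gives the definitions, Section 3 the results, and Section 4 the latent geometries. Appendix A discusses earlier work. Appendices B and C contain the notation and proofs.

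## 2 Background

Let $p>0$ be a smooth density on $\mathbb R^d$, $d\ge2$, and put $f=-\log p$. We call $p$ a *Morse density* if $f\to\infty$ at infinity and $f$ has finitely many critical points, all nondegenerate. Critical points of $f$ of index 0 are *modes*, and those of index 1 are *passes*. A Morse density is *generic* if its passes have distinct heights, and *tree-like* if it has only modes and passes.

Fix $b$ above all critical values. The *data region* $\Omega=\{f\le b\}$ is compact and connected.

A path between two modes must descend in likelihood. The unavoidable descent is measured by
$$B(z_0,z_1)=\inf_\gamma\max f\circ\gamma ,$$
where $\gamma$ runs over paths from $z_0$ to $z_1$. For a complete metric $g$, define
$$\operatorname{dip}(g)=\sup_\gamma\big[\max f\circ\gamma-B(\gamma(0),\gamma(1))\big],$$
with the supremum over all geodesic segments with endpoints in $\Omega$, minimizing or not. Geodesic log-concavity implies zero dip.

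An *interpolation rule* is a continuous map $\Gamma:\Omega\times\Omega\times[0,1]\to\mathbb R^d$ with $\Gamma(z_0,z_1,i)=z_i$ for $i=0,1$. Its dip is defined in the same way.

The *distortion* of $g$ is
$$\mathcal D(g)=\frac{\max |v|_g}{\min |v|_g},$$
where $v$ runs over Euclidean unit vectors based in $\Omega$. We compare three nested classes of smooth metrics.

- **Flat:** pullbacks of a constant metric by a diffeomorphism of $\mathbb R^d$.
- **Hadamard:** complete metrics of nonpositive sectional curvature. Their geodesics are unique and define an interpolation rule.
- **All:** arbitrary complete metrics.

For each class, let
$$\mathcal D_{\rm class}(\varepsilon)=\inf\{\mathcal D(g): g\text{ in the class},\ \operatorname{dip}(g)\le\varepsilon\}.$$
Constants in $\lesssim$ and $\asymp$ may depend on $p$ and $b$, but not on $\varepsilon$ or $g$.

## 3 High-Likelihood Geometry with Several Modes

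### 3.1 Tree-like densities

**Theorem 1 (Existence).** *For a generic Morse density, the following are equivalent.*

1. *The density is tree-like.*
2. *For every $\varepsilon>0$, some interpolation rule has dip at most $\varepsilon$.*
3. *For every $\varepsilon>0$, some flat metric has dip at most $\varepsilon$.*

For a Gaussian mixture, let $P(z)$ be the responsibility-weighted mean of the component precisions. Let $\Sigma(z)$ be the responsibility-weighted covariance of the component scores. The identity $\nabla^2f=P-\Sigma$ from [1] gives the following test.

**Corollary 2.** *A Gaussian mixture that is a Morse density is tree-like if and only if, at each critical point, the second largest eigenvalue of $P^{-1/2}\Sigma P^{-1/2}$ is below one.*

The test is passed whenever $\Sigma$ has rank at most one. This covers all Morse mixtures of two Gaussians, and all Morse mixtures with a shared covariance and collinear means. It can fail with three components. Equally weighted standard Gaussians at the vertices of an equilateral triangle of circumradius greater than $\sqrt2$ have a critical point of index two at the centre.

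### 3.2 Distortion rates

Curvature does not enlarge the class of densities in Theorem 1. Its effect is on the cost.

**Theorem 3 (Sharp distortion rates).** *Let $p$ be a generic tree-like density with at least two modes. As $\varepsilon\to0$,*
$$\mathcal D_{\rm flat}(\varepsilon)\asymp\varepsilon^{-1/2},\qquad
\mathcal D_{\rm Hadamard}(\varepsilon)\asymp\Big(\log\frac1\varepsilon\Big)^{1/3},\qquad
\mathcal D_{\rm all}(\varepsilon)\asymp1 .$$

The first rate applies to every flow with a Gaussian base. It also applies to the expected-precision metric $P^2$ of [1] when the components share a covariance, because $P$ is then constant. Geodesics do not depend on the choice of constant latent metric. The lower bound therefore holds for the flow itself: the largest singular value of its Jacobian over $\Omega$, divided by the smallest, is $\gtrsim\varepsilon^{-1/2}$.

**Curvature.** The exponent $1/3$ arises at a single pass. Suppose the distortion is $\Lambda$. Informally, at each dyadic scale between $\sqrt\varepsilon$ and $1$, following the level sets requires an extra angle of order $\Lambda^{-2}$ around the pass. In nonpositive curvature these angles accumulate, and only $O(\Lambda)$ is available in total. Hence $\log(1/\varepsilon)\lesssim\Lambda^3$. Appendix C.7 makes this precise.

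Achieving this rate requires curvature that is both large and nonconstant.

**Proposition 4 (Curvature must concentrate).** *Let $p$ be as in Theorem 3. Let $g$ be a Hadamard metric with $\operatorname{dip}(g)\le\varepsilon$, scaled so that the denominator of $\mathcal D(g)$ is one. If its curvature on $\Omega$ is at least $-\kappa^2$, where $\kappa\ge1$, then*
$$\kappa\,\mathcal D(g)^3\gtrsim\varepsilon^{-1/2}.$$
*If its curvature is constant, then $\mathcal D(g)\gtrsim\varepsilon^{-1/7}$.*

## 4 Latent Geometries on a Chain

However its modes branch in data space, a generic tree-like density can be described by modes along a line.

**Lemma 5 (Chain normal form).** *For a generic tree-like density there is a diffeomorphism $\Phi:\mathbb R^d\to\mathbb R\times\mathbb R^{d-1}$ such that*
$$f=F\circ\Phi,\qquad F(s,x)=h(s)+|x|^2 .$$
*Here $h$ is a Morse function, $h''$ is a positive constant outside a compact set, and $h(s)=\ell_j-(s-s_j)^2$ near each local maximum $s_j$.*

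The map $\Phi$ does not depend on $\varepsilon$, so it changes distortion by a constant factor. All three upper bounds use latent metrics of the form
$$g_Z=L^2N(s,|y|)^2\,ds^2+|dy|^2, \tag{1}$$
together with explicit changes of coordinates. Put $w_j=\sqrt{(s-s_j)^2+\varepsilon}$. The choices are as follows.

| Class | $L$ | $N$ |
|---|---|---|
| Flat | $\varepsilon^{-1/2}$ | $1$ |
| Hadamard | $M'\log^{1/3}(1/\varepsilon)$ | $1+a(s)\psi(y)$ |
| All | a constant | $\prod_j(1+\lvert y\rvert^2/w_j^2)^{1/4}$ |

Here $\psi$ is a smooth convex approximation of $|y|$, $M$ and $M'$ are constants, and
$$a(s)=\frac M{L^2}\Big[1+\sum_j\Big(\frac1{Lw_j}+\frac{\varepsilon}{w_j^3}\Big)\Big]. \tag{2}$$
The term $\varepsilon/w_j^3$ opens a wide angle at each pass. The term $1/(Lw_j)$ adds a small angle at each intermediate scale.

## 5 Conclusion

For generic Morse densities, the indices of the critical points decide whether continuous interpolation can be nearly optimal in likelihood. When it can, and there are several modes, curvature decides the cost. Varying nonpositive curvature reduces the distortion from polynomial to $\log^{1/3}(1/\varepsilon)$ while keeping geodesics unique.

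These results are asymptotic for a fixed density and concern worst-case distortion. We give no procedure for learning $\Phi$. It matches log-likelihood values, and we do not claim that it transports $p$ to a Gaussian mixture. We also do not claim that the bounded-distortion metric has unique geodesics. The optimal rate among uniquely geodesic metrics lies between $1$ and $\log^{1/3}(1/\varepsilon)$ and remains open.

## Appendix A Related Work

**Pullback geometry and hidden convexity.** Geodesic log-concavity is proved for deformed Gaussians in [2]. Pointwise criteria for stars and shared-covariance mixtures are given in [1], which also raises the tension between expressiveness and isometry studied here. Boumal et al. [3] show that a proper function with a single, nondegenerate critical point is a quadratic in suitable global coordinates. This is the one-mode case of Lemma 5, and our proof uses the same tools: Morse charts, flow lines and the disc theorem.

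**Distortion of generative maps.** Lower bounds in [4, 5, 6] show that transporting a simple base measure to a multimodal or topologically different target requires large derivatives. Our bounds constrain geodesics and assume nothing about transport of mass. They also cover curved latent spaces.

**Density-aware distances.** Fermat metrics penalize low density by a conformal factor [7], and the related power-weighted path distances approach minimax path distances as the power grows [8]. For a fixed density, the distortion of a Fermat metric grows exponentially in that power. The critical points of Gaussian mixtures are studied in [9].

**Geometric ideas.** Grimaldi and Pansu [10] build surface metrics from Morse functions by placing cone points at saddles, for an isoperimetric problem. Obtaining nonpositive curvature from a convex warping function is due to Bishop and O'Neill [11]. Counting scales against a bounded quantity is the principle of quantitative differentiation [12]. We know of no earlier bounds on the distortion needed for a prescribed dip.

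## Appendix B Notation and Geometric Background

**Standard results.** We use the following facts.

- In a Hadamard manifold, geodesics are unique, extend indefinitely, and depend continuously on their endpoints. The distance between two affinely parametrized geodesics is convex, and balls are convex. Radial projection onto a ball and the inverse exponential map are 1-Lipschitz [13, 14].
- If the curvature also is at least $-\kappa^2$ on a ball of radius $T$, then two radii at angle $\alpha$ end within distance $\alpha\sinh(\kappa T)/\kappa$ of each other (Rauch's theorem [14]).
- Two equally oriented embeddings of a closed $n$-disc in a connected oriented $n$-manifold are ambient isotopic (the Palais–Cerf disc theorem [15, Ch. 8]).

**Coordinates.** From Appendix C.3 onward we work in the coordinates of Lemma 5, assume there is a pass, and take $\varepsilon$ small. Write $r=|x|$ and $\omega=x/r$, and let $\ell$ denote the value of $F$. Thus $r=\sqrt{\ell-h(s)}$. **A prime denotes differentiation in $s$ at fixed $\ell$.**

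Fix $\delta\le1$ so that the intervals $|s-s_j|\le2\delta$ are disjoint, $h=\ell_j-(s-s_j)^2$ on them, and $\ell_j+\delta^2<b$. Let $\chi_j(s)\in[0,1]$ be a smooth cutoff equal to 1 for $|s-s_j|\le\delta$ and supported in $|s-s_j|<2\delta$. Put $w=\min_jw_j$. Let $I$ be a compact interval whose interior contains $\{h\le b+1\}$.

Choose a smooth convex function $\sigma$ with $\sigma(u)=0$ for $u\le\varepsilon/2$ and $\sigma(u)=u-\varepsilon$ for $u\ge3\varepsilon/2$. Put $\sigma_j=\sigma(\ell-\ell_j)$.

"Near pass $j$" means $|t|\le2\delta$, where $t=s-s_j$. There $w=w_j$, $r^2=t^2+\ell-\ell_j$, and
$$r''=\frac{\ell-\ell_j}{r^3},\qquad \sigma_j\le r^2\le w^2+\sigma_j,\qquad w^2+\sigma_j\le3r^2\ \text{ if }\ell-\ell_j\ge\varepsilon/2. \tag{3}$$

In general, $r''=-h''/(2r)-h'^2/(4r^3)$. If $r''>0$, then $h''<0$ and $r^2>h'^2/(2|h''|)$. On the compact set $\{h''\le0\}$ we have $|h'|\gtrsim\min_j|s-s_j|$. Hence
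$$r''>0\quad\Longrightarrow\quad r\gtrsim\min_j|s-s_j|\ \text{ and }\ r''\lesssim1/r. \tag{4}$$

## Appendix C Geometric Derivations

### C.1 Chain normal form

*Proof of Lemma 5.* Only handles of index 0 and 1 occur, so the first homology of each regular sublevel set injects into $H_1(\mathbb R^d)=0$. Every pass therefore joins two different components. Each component is a boundary connected sum of balls and has connected boundary, since $d\ge2$.

The mergers form a binary tree whose leaves are the modes. Draw it in the plane. Choose $h$ with one local minimum per leaf, in planar order and at the same height. Between consecutive leaves, give $h$ a local maximum at the height where they merge. We may impose the stated form near the maxima and at infinity. Then $F$ and $f$ have the same tree, with the same heights.

Fix positively oriented Morse charts at corresponding critical points. At each pass, arrange that the sides $t>0$ face corresponding components, reflecting one $x$-coordinate if needed to keep the orientation. Choose gradient-like fields for $f$ and $F$ that correspond in these charts, normalized off the critical points to raise the level at unit rate.

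We construct an orientation-preserving $\Phi$ on $\{f\le\ell\}$, with $F\circ\Phi=f$ and respecting the trees, by raising $\ell$. Across regular levels, extend along the fields. At a mode, start a new component using the charts.

Just below a pass, its chart determines two attaching $(d-1)$-discs in different components of the level set. The map $\Phi$ and the chart identification embed each disc, with the same orientation, in the same component of the level set of $F$. By the disc theorem these embeddings are ambient isotopic. Running the isotopies over a short interval of regular levels makes $\Phi$ agree with the chart identification on both discs.

Now extend across the critical level by the chart identification near the pass, and along the fields elsewhere. The two definitions agree on the flow lines through the discs. Beyond the last critical value, the fields extend $\Phi$ to all of $\mathbb R^d$. ∎

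### C.2 Existence

*Proof of Theorem 1.* Clearly 3 implies 2. That 1 implies 3 follows from Appendix C.4 when there is a pass. Otherwise we can take $h$ quadratic in Lemma 5, and $F$ is convex.

To see that 2 implies 1, suppose there is a critical point of index $k\ge2$ at height $\ell_*$. Choose $\eta>0$ so that $[\ell_*-\eta,\ell_*+2\eta]$ lies below $b$ and contains no other critical value. Put $X_\pm=\{f\le\ell_*\pm\eta\}$.

Suppose $\Gamma$ has dip at most $\varepsilon<\eta$. Fixing one endpoint of $\Gamma$ contracts each component of $X_\pm$ inside $\{f\le\ell_*\pm\eta+\varepsilon\}$. The inclusion into this larger set is a homotopy equivalence, so $H_i(X_\pm)=0$ for all $i\ge1$. The long exact sequence gives $H_k(X_+,X_-)=0$. But a critical point of index $k$ contributes a generator to this group. ∎

### C.3 Two lemmas for the upper bounds

Let $g_Z$ be a smooth metric of the form (1), with $L,N\ge1$, and write $\rho=|y|$. It dominates the Euclidean metric and is therefore complete. Let
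$$\Psi(s,x)=(s,\mathcal R(s,r)\,\omega)$$
be a diffeomorphism with $\mathcal R\ge0$, and put $\tilde g=\Psi^*g_Z$. The level $\ell$ of $F$ is mapped to the hypersurface $\rho=R(s,\ell)$, where $R=\mathcal R(s,r(s,\ell))$.

**Lemma 6.**

*(i) Suppose that, wherever $r^2>\varepsilon$,*
$$R''<L^2NN_\rho+\frac{2R'^2N_\rho+R'N_s}{N}, \tag{5}$$
*with $N$ and its partial derivatives evaluated at $\rho=R$. Then $\operatorname{dip}(\tilde g)\le\varepsilon$. If $g_Z$ is Hadamard, it suffices to check (5) for $\ell\le b+1$.*

*(ii) Suppose that on $\Omega$ we have $1\lesssim\mathcal R_r\lesssim L$, $1\lesssim\mathcal R/r\lesssim L$ and $|\mathcal R_s|\lesssim LN$. Then, on $\Omega$,*
$$N^2ds^2+|dx|^2\lesssim\tilde g\lesssim L^2(N^2ds^2+|dx|^2).$$

*Proof.* The geodesic equations give
$$\ddot s=-\frac{N_s\dot s+2\nabla_yN\cdot\dot y}{N}\,\dot s,\qquad
\ddot\rho=L^2NN_\rho\,\dot s^2+\frac{|\dot y^\perp|^2}{\rho},$$
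where $\dot y^\perp$ is the part of $\dot y$ orthogonal to $y$. By the first equation, $\dot s$ vanishes identically or nowhere. So $s$ is monotone along every geodesic.

Suppose $F$ has an interior maximum $\ell$ on a nonconstant geodesic, at a point with $r^2>\varepsilon$. Then $\rho-R(s,\ell)$ has a local maximum there, so $\dot\rho=R'\dot s$. Its second derivative equals
$$\frac{|\dot y^\perp|^2}{\rho}+\dot s^2\Big[L^2NN_\rho+\frac{2R'^2N_\rho+R'N_s}N-R''\Big].$$
This is positive by (5), a contradiction.

The maximum of $F$ is therefore attained at an endpoint or at a point where $F\le h(s)+\varepsilon$. In the second case $s$ lies between its endpoint values, so every path with the same endpoints reaches height $h(s)$. In both cases $\max F\le B+\varepsilon$.

In the Hadamard case, consider the pairs in $\Omega\times\Omega$ whose geodesic stays in $\{F\le b+1\}$. This set is closed and contains the diagonal. The argument above confines those geodesics to $\{F\le b+\varepsilon\}$, so the set is also open. It is therefore all of $\Omega\times\Omega$.

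For (ii), we have
$$\tilde g=L^2N^2ds^2+(\mathcal R_r\,dr+\mathcal R_s\,ds)^2+\mathcal R^2d\omega^2 .$$
The upper bound is immediate. The lower bound follows from $|dr|\lesssim|d\mathcal R|+LN|ds|$. ∎

The factor $N$ can be very large near a pass. The next lemma absorbs it by sliding points along level sets.

**Lemma 7.** *Near each pass $j$, let $V_j(s,\ell)$ be smooth and vanish for $\ell-\ell_j\le\varepsilon/2$. Suppose that, for $\ell\le b+1$,*
$$|V_j|\lesssim r,\qquad|\partial_\ell V_j|\lesssim1/r,\qquad V_j'\ge-1 .$$
*Suppose that on $\Omega$ we have $N\asymp1+|V_j'|$ near pass $j$, and $N\asymp1$ where $\min_j|s-s_j|\ge\delta$. Then there is an $F$-preserving diffeomorphism $\Theta$ with*
$$\Theta^*(ds^2+|dx|^2)\asymp N^2ds^2+|dx|^2\quad\text{on }\Omega.$$

*Proof.* Let $\xi(\ell)\in[0,1]$ be a smooth cutoff equal to 1 for $\ell\le b$ and to 0 for $\ell\ge b+1$. For a small constant $c_0>0$, put
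$$U=s+c_0\,\xi\sum_j\chi_jV_j .$$
Then $U'\ge1/2$ and $|U-s|\le r/2$ everywhere, and $U'\asymp N$ on $\Omega$.

Define $\Theta:(s,\ell,\omega)\mapsto(U,\ell,\omega)$. It is the identity outside the regions $|t|<2\delta$, $\ell-\ell_j\ge\varepsilon/2$, which avoid the axis $r=0$. It maps each of these regions diffeomorphically to itself. Outside them, $N\asymp1$ on $\Omega$.

Inside them $|t|\le r$ and $d\ell=2r\,dr-2t\,ds$, so the Euclidean metric is comparable to
$$ds^2+d\ell^2/r^2+r^2d\omega^2 .$$
The map $\Theta$ changes $r$ by at most $|U-s|\le r/2$, and $dU=U'ds+O(1)\,d\ell/r$ on $\Omega$. The pulled-back metric is thus comparable to $N^2ds^2+d\ell^2/r^2+r^2d\omega^2$, and hence to $N^2ds^2+|dx|^2$. ∎

When both lemmas apply, $(\Theta^{-1})^*\tilde g$ has dip at most $\varepsilon$ and distortion $O(L)$. It is isometric to $g_Z$.

### C.4 The flat and unrestricted upper bounds

**Flat metrics.** Take $N=1$ and $L=\varepsilon^{-1/2}$. Let $\chi(s)\ge0$ be a compactly supported smooth cutoff equal to 1 on $I$. Let $\zeta$ be smooth and nondecreasing, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Put
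$$W=M_0-M_1s^2+3\sum_j\Big(\sqrt{\varepsilon+\sigma_j}-\sqrt{w_j^2+\sigma_j}\Big),\qquad R=r+\zeta(r/\sqrt\varepsilon)\,\chi W .$$

For $r^2>\varepsilon$ and $\ell\le b+1$,
$$R''=r''-2M_1-3\sum_j\frac{\varepsilon+\sigma_j}{(w_j^2+\sigma_j)^{3/2}} .$$
Near pass $j$ with $\ell>\ell_j$, we have $\ell-\ell_j\le\varepsilon+\sigma_j$ and $w_j^2+\sigma_j\le2r^2$. So the $j$th term dominates $r''$, by (3). Elsewhere $r''$ is bounded above, by (3) and (4). A large constant $M_1$ therefore gives $R''<0$, which is (5).

Each bracket in $W$ lies in $[-|s-s_j|,0]$. Choose the constant $M_0$ so that $W\ge0$ on the support of $\chi$. There $W\lesssim1$, $|W'|\lesssim1$ and $0\le\partial_\ell W\lesssim L$. Thus $\mathcal R_r\ge1$, and $\mathcal R=r$ near the axis, so $\Psi$ is a diffeomorphism. The hypotheses of Lemma 6(ii) hold, and $\mathcal D_{\rm flat}\lesssim\varepsilon^{-1/2}$.

**Arbitrary metrics.** Take $\Psi$ to be the identity, so $R=r$. Let $N=\prod_jN_j$ with $N_j=(1+r^2/w_j^2)^{1/4}$. In the variables $(s,r)$,
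$$\partial_r\log N_j=\nu_j:=\frac r{2(w_j^2+r^2)},\qquad \partial_s\log N_j=-\nu_j\,\frac{r(s-s_j)}{w_j^2}.$$
Since $R'=-h'/(2r)$ and $|h'|\lesssim|s-s_j|$, we get $|R'\partial_s\log N_j|\lesssim\nu_j$. The right side of (5) is therefore at least $(L^2-C)\sum_j\nu_j$, for a constant $C$.

If $r''>0$ and $r^2>\varepsilon$, then (4) gives $w\lesssim r$, and so $\sum_j\nu_j\gtrsim1/r\gtrsim r''$. A large constant $L$ thus gives (5) at every level.

Near pass $j$, put $q=(1+\sigma_j/w^2)^{1/4}$ and $V_j=t(q-1)$. Differentiation gives $q/2\le1+V_j'\le q$. By (3), $|V_j|\lesssim r$, $|\partial_\ell V_j|\lesssim1/r$, and $N\asymp q$ on $\Omega$. Lemmas 6 and 7 give $\mathcal D_{\rm all}\lesssim1$. The lower bound $\mathcal D_{\rm all}\ge1$ is trivial.

### C.5 The Hadamard upper bound

**The metric.** Let $a$ be given by (2). Then $|a'|\le3a/w$, and
$$aw\lesssim ML^{-2}\ \text{ on }I,\qquad\int_Ia\lesssim ML^{-2}\big(1+L^{-1}\log(1/\varepsilon)\big).$$
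Given $M$, take $L=M'\log^{1/3}(1/\varepsilon)$ with $M'$ so large that
$$aw\le1\ \text{ on }I,\qquad\int_Ia\le\tfrac12. \tag{6}$$
The implicit constants below are independent of $M$ and $M'$.

Let $\psi$ be smooth, radial and convex, with $\rho\le\psi\le\rho+\sqrt\varepsilon$ and $\psi=\rho$ for $\rho\ge\sqrt\varepsilon/5$. Put $N=1+a\psi$.

In the coframe $e^0=LN\,ds$, $e^i=dy^i$, the connection forms are $\omega^0_i=L\,\partial_{y_i}N\,ds$ and $\omega^i_k=0$. The curvature operator is $-\nabla_y^2N/N$ on the span of the $e_0\wedge e_i$, and zero on the $e_i\wedge e_k$. Since $N$ is convex in $y$, the metric $g_Z$ is Hadamard.

**The map.** Near pass $j$ define
$$\tilde w=\sqrt{r^2-\sigma_j},\qquad G=\frac{\sqrt{w^2+L^2\sigma_j}-w}{L},\qquad Q_j=\tilde w+G .$$
Globally, put $Q=r+\sum_j\chi_j(Q_j-r)$.

For $\ell-\ell_j\le\varepsilon/2$ we have $Q_j=r$. Otherwise $\tilde w^2-t^2$ depends only on $\ell$ and lies in $[\varepsilon/2,\varepsilon]$. It equals $\varepsilon$ once $\ell-\ell_j\ge3\varepsilon/2$. Direct computation gives
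$$\sqrt{w^2+\sigma_j}-w\le G\le\sqrt{\sigma_j},\qquad|G'|\le\frac1L,\qquad|G''|\le\frac1{Lw},$$
$$\partial_\ell Q_j=\frac{1-\partial_\ell\sigma_j}{2\tilde w}+\frac{L\,\partial_\ell\sigma_j}{2\sqrt{w^2+L^2\sigma_j}} .$$
The first fraction vanishes unless $\ell-\ell_j\le3\varepsilon/2$, in which case $\tilde w\asymp r$. With (3), these formulas yield
$$r/3\le Q\le2r,\qquad1\lesssim r\,\partial_\ell Q\lesssim L. \tag{7}$$

Put $\beta=\sum_j\chi_jw_j'$ and $E(s)=\big(1-\int_{s_1}^sa\beta\big)^{-1}$. We have $|\beta|\le1$ and $|\beta'|\lesssim1/w$. By (6),
$$\tfrac23\le E\le2,\qquad E'=a\beta E^2,\qquad|E''|\lesssim a/w .$$

Set $R=EQ$. By (7), $\mathcal R_r=2rE\,\partial_\ell Q\gtrsim1$. Also $\mathcal R=Er$ near the axis. Hence $\Psi$ is a diffeomorphism.

**The dip.** Let $r^2>\varepsilon$ and $\ell\le b+1$. Then $R>\sqrt\varepsilon/5$, so $N=1+aR$ along the level set. Put $m=R'/N$. The derivative of $N$ along the level set is $N'=a'R+amN$, and (5) is equivalent to
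$$m'<a(L^2+m^2). \tag{8}$$
Put $e=1+\varepsilon/w^3+1/(Lw)$, so that $e\le L^2a/M$. We claim that
$$m'\lesssim a+e. \tag{9}$$
Choosing first $M$ and then $M'$ large turns (9) into (8).

*Case 1: $|t|\le\delta$ and $\ell-\ell_j\ge3\varepsilon/2$.* Here $Q=w+G$ and $E'=aw'E^2$. Hence $R'=Ew'N+EG'$, that is,
$$m=Ew'+EG'/N .$$
In particular $|m|\le4$, and $|N'|/N^2\le3/w+4a$. Therefore
$$m'=E'w'+Ew''+\frac{E'G'+EG''}N-\frac{EG'N'}{N^2}\lesssim a+\frac\varepsilon{w^3}+\frac1{Lw}.$$

*Case 2: all other points.* Either $r^2\le t^2+3\varepsilon/2$ or $w\ge\delta$. Thus $Q\lesssim w$, and $N\lesssim1$ by (6). We check that $Q''\lesssim e$.

- If $|t|\le\delta$ and $\ell-\ell_j\le\varepsilon/2$, then $Q''=(\ell-\ell_j)/r^3$. When this is positive, $r^2\ge\max(t^2,\varepsilon)$, so it is $\lesssim\varepsilon/w^3$.
- If $|t|\le\delta$ and $\varepsilon/2\le\ell-\ell_j\le3\varepsilon/2$, then $Q''=\tilde w''+G''\lesssim\varepsilon/w^3+1/(Lw)$.
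- If $\min_j|s-s_j|\ge\delta$, either $Q=r$ locally along the level set and (4) applies, or we are near a pass with $\ell-\ell_j>\varepsilon/2$. In the latter case $r,\tilde w,w\ge\delta$, so $r$, $\tilde w$, $G$ and their first two derivatives are bounded.

Now
$$m'=\frac{E''Q+2E'Q'+EQ''-ma'R}{N}-am^2 .$$
We have $|E''|Q\lesssim a$ and $|a'|R\lesssim a$. The identity $EQ'=mN-E'Q$ gives $|Q'|\lesssim1+|m|$. Hence $m'\le C(e+a+a|m|)-am^2\lesssim a+e$. This proves (9), and Lemma 6(i) bounds the dip by $\varepsilon$.

**The distortion.** On $\Omega$, (6) and (7) give $N\asymp1+ar$, $\mathcal R\asymp r$ and $1\lesssim\mathcal R_r\lesssim L$. Also
$$\mathcal R_s=E'Q+E\,(Q'+h'\partial_\ell Q).$$
The first term is $O(ar)$. The bracket vanishes wherever $Q=r$ locally. Elsewhere $|Q'|\lesssim1$ and $|h'|=2|t|\le2r$, so the bracket is $O(L)$. Thus Lemma 6(ii) applies.

For Lemma 7, take
$$V_j=kH,\qquad k=\int_{s_j}^sa,\qquad H=r-\tilde w .$$
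Then $|k|\le1/2$, $\max(0,r-w)\le H\le r$, $|H'|\le1$ and $|\partial_\ell H|\lesssim1/r$. It follows that $V_j'=aH+kH'\ge-1/2$. Since $aw\le1$, we also get $1+|V_j'|\asymp1+ar\asymp N$. Where $\min_j|s-s_j|\ge\delta$, (6) gives $a\lesssim1$, so $N\asymp1$. Lemma 7 now yields
$$\mathcal D_{\rm Hadamard}(\varepsilon)\lesssim L\lesssim\log^{1/3}(1/\varepsilon).$$

### C.6 The flat lower bound

The remaining proofs share one setup. Let $\operatorname{dip}(g)\le\varepsilon$, and scale $g$ so that $|v|\le|v|_g\le\Lambda|v|$ on $\Omega$, with $\Lambda\asymp\mathcal D(g)$. Use coordinates $z=(t,x)$ centred at a pass $0$, and subtract its height from $F$. On the ball $\mathbb B=\{|z|\le\delta\}\subset\Omega$ we then have $F=r^2-t^2$. Let
$$S=\{z\in\mathbb B:r\le|t|\}.$$
Straight segments through $0$ show that
$$B(z,o)\le|z|^2\quad(z\in\mathbb B,\ o\in S),\qquad B(z,o)\le0\quad(z,o\in S). \tag{10}$$

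A geodesic between points of $S$ on opposite sides of $\{t=0\}$ must cross that hyperplane, on which $F=r^2$. By (10), it crosses in the *neck* $\{t=0,\ r\le\sqrt\varepsilon\}$. The neck has $g$-diameter at most $2\Lambda\sqrt\varepsilon$.

Now let $g$ be flat, and put $z^\pm=(\pm\delta/2,0)$. The $g$-balls of radius $\delta/4$ about $z^\pm$ lie in $S$, on opposite sides of the hyperplane. In flat coordinates, translate the segment $[z^-,z^+]$ orthogonally by $\delta/4$ in two opposite directions. The two resulting geodesics are at distance $\delta/2$ from each other, and both meet the neck. Thus $\delta/2\le2\Lambda\sqrt\varepsilon$, which gives $\mathcal D_{\rm flat}\gtrsim\varepsilon^{-1/2}$.

### C.7 The Hadamard lower bound

Let $g$ be Hadamard, with distance $d_g$, and put $u=d_g(\cdot,S)$. The $g$-ball of radius $\delta$ about $0$ is convex and lies in $\mathbb B$. On it, $|z-z'|\le d_g(z,z')\le\Lambda|z-z'|$. If $z\in\mathbb B$ and $F(z)\le\lambda$ with $\lambda\ge0$, then moving radially to $S$ gives
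$$u(z)\le\Lambda\,(r-|t|)_+\le\Lambda\min\big(\sqrt\lambda,\ \lambda/|z|\big). \tag{11}$$

Put
$$\eta=\frac1{128\Lambda^2},\qquad T_n=\frac\delta4\Big(\frac{1+\eta}2\Big)^n .$$
Call $n$ *admissible* if $\eta T_n\ge\sqrt\varepsilon$. For a unit-speed geodesic ray $\gamma$ from $0$, define $\theta_n(\gamma)=u(\gamma(T_n))/T_n$.

**Step 1: rays near $S$ approach it at smaller scales.** We show that if $n$ is admissible and $\theta_n\le1/2$, then
$$\theta_{n+1}-\tfrac18\le\frac{\theta_n-\frac18}{1+\eta}. \tag{12}$$

Write $T=T_n$. Let $o\in S$ be nearest to $\gamma(T)$, and let $\bar z$ be the midpoint of the geodesic from $\gamma(\eta T)$ to $o$. The point $\gamma(T_{n+1})$ is the midpoint of $\gamma(\eta T)$ and $\gamma(T)$. By convexity of distance,
$$d_g(\bar z,\gamma(T_{n+1}))\le\theta_nT/2\le T/4 .$$
Hence $T/4\le d_g(0,\bar z)\le T$, and so $|\bar z|\ge T/(4\Lambda)$.

By (10) and the bound on the dip, $F(\bar z)\le\eta^2T^2+\varepsilon\le2\eta^2T^2$. Then (11) gives $u(\bar z)\le8\Lambda^2\eta^2T=\eta T/16$. Therefore $u(\gamma(T_{n+1}))\le\theta_nT/2+\eta T/16$, which is (12).

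Put $n_0=\lceil2/\eta\rceil$, so that $(1+\eta)^{n_0}\ge3$. By (12), $\theta_n\le1/2$ implies $\theta_{n'}\le1/4$ for all admissible $n'\ge n+n_0$.

**Step 2: every ray is eventually near $S$.** A ray $\gamma$ meets the Euclidean sphere $|z|=T_0$, on which $d_g(0,\cdot)\ge T_0$. From the meeting point, follow a great circle to the $t$-axis. Then follow the axis inward until $d_g(0,\cdot)=T_0$. This path has $g$-length at most $3\Lambda T_0$, avoids the open $g$-ball of radius $T_0$, and ends in $S$.

Project the path radially onto the $g$-sphere of radius $T_0$ and subdivide it. We obtain rays $\gamma_0,\dots,\gamma_k=\gamma$, with $k\le13\Lambda$, such that $\gamma_0(T_0)\in S$ and consecutive rays are within $T_0/4$ at time $T_0$. By convexity of distance,
$$|\theta_n(\gamma_{i+1})-\theta_n(\gamma_i)|\le1/4\quad\text{for all }n .$$

Since $\theta_0(\gamma_0)=0$, (12) gives $\theta_n(\gamma_0)\le1/8$ for admissible $n$. Step 1 and induction on $i$ then give $\theta_n(\gamma_i)\le1/4$ for admissible $n\ge in_0$.

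Put $n_*=\lceil13\Lambda\rceil n_0\lesssim\Lambda^3$ and $T=T_{n_*}$. We have shown that if $n_*$ is admissible, then every point of the $g$-sphere of radius $T$ about $0$ is within $T/4$ of $S$.

**Step 3: $n_*$ is not admissible.** Suppose it is. Take $z=(0,x)$ with $|x|=T/(4\Lambda)$. Let $o\in S$ be nearest to $z$, and put $\tau=d_g(z,o)$. Then $\tau\le d_g(0,z)\le T/4$ and $d_g(0,o)\le T/2$. The Euclidean distance from $z$ to $S$ is $|x|/\sqrt2$, so $\tau\ge T/(4\sqrt2\Lambda)$.

Extend the geodesic from $o$ through $z$ until it meets the $g$-sphere of radius $T$, at a point $z'$. Then $d_g(o,z')\ge T/2$. By Step 2, there is $o'\in S$ with $d_g(z',o')\le T/4$. By convexity of distance, the geodesic $[o,o']$ contains a point $\bar z$ with
$$d_g(z,\bar z)\le\frac{\tau}{T/2}\cdot\frac T4=\frac\tau2 .$$
By (10), $F(\bar z)\le\varepsilon$, so (11) gives $u(\bar z)\le\Lambda\sqrt\varepsilon$. Hence $\tau=u(z)\le\tau/2+\Lambda\sqrt\varepsilon$, and therefore $T\le12\Lambda^2\sqrt\varepsilon$. This contradicts admissibility, which requires $T\ge128\Lambda^2\sqrt\varepsilon$.

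We conclude that
$$2^{-n_*}\delta/4\le T_{n_*}<128\Lambda^2\sqrt\varepsilon .$$
Taking logarithms gives $\log(1/\varepsilon)\lesssim\Lambda^3$. Together with Appendices C.4–C.6, this proves Theorem 3. ∎

### C.8 Concentration of curvature

*Proof of Proposition 4.* Passing to the setup of Appendix C.6 changes $\kappa$ by at most a constant factor, and we keep $\kappa\ge1$. Put $\tau=\delta/(10\kappa\Lambda)$ and $z^\pm=(\pm\tau,0)$. Then $T=d_g(z^-,z^+)\le2\Lambda\tau$. Thus $\kappa T\le1$, and the $g$-ball of radius $T$ about $z^-$ lies in $\mathbb B$.

Consider the geodesic $[z^-,z^+]$, and a second geodesic of length $T$ leaving $z^-$ at angle $\alpha=1/(8\Lambda)$ to it. By Rauch's theorem, the second ends within $2\alpha T\le\tau/2$ of $z^+$, and hence in $S\cap\{t>0\}$.

Both geodesics therefore cross the neck, at distance at least $\tau$ from $z^-$. Since the inverse exponential map is 1-Lipschitz, the crossing points are at least $\tau\sin\alpha$ apart. So $\tau\sin\alpha\le2\Lambda\sqrt\varepsilon$, which gives $\kappa\Lambda^3\gtrsim\varepsilon^{-1/2}$.

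Now suppose the curvature is the constant $-\kappa_0^2$. The $g$-ball of radius $\delta$ about $0$ has volume $\gtrsim e^{\kappa_0\delta/4}$. It lies in $\mathbb B$, whose $g$-volume is $\lesssim\Lambda^d$. Hence $\kappa_0\lesssim\log(2\Lambda)$. The first part then gives $\Lambda^3\log(2\Lambda)\gtrsim\varepsilon^{-1/2}$, and so $\Lambda\gtrsim\varepsilon^{-1/7}$. ∎
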